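# Revisiting Incentives in Recommender Systems: How Much Welfare Can Monotone Rewards Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Content platforms commonly pay creators by rules whose total payout never falls when content improves. Yao et al. (2023b) showed that, when users attend to the top $K$ items, all such *merit-based monotone mechanisms* can lose about a $1/(K+1)$ fraction of the optimal welfare. We strengthen this impossibility theorem in two ways.

First, without production costs, the worst-case loss is at least $1/(2\ln K+4)$ for every top-$K$ attention profile, and it exceeds $1/4$ for every $K$ when attention is flat. The constants $2$ and $1/4$ are asymptotically best possible. For cost-free games in which all creators choose among the same orthogonal topics, we determine the exact limit for every profile and a mechanism attaining it.

Second, with production costs and a free exit option, monotone mechanisms secure no constant fraction of the optimum. For every fixed profile and large $n$, there is one game with $n$ creators in which every pure equilibrium of every such mechanism retains an $O(1/\log n)$ fraction. We also determine, up to factors depending on the profile, the best guarantee that one monotone mechanism can offer at its best pure equilibrium.

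## 1. Introduction

A recommendation platform shapes its catalogue through the way it pays creators. If serving a large audience pays more than serving a small one, even after competition is accounted for, creators crowd together and some users are left with little to consume.

Yao et al. (2023b) formalized this problem as the *content creator competition* ($C^3$) game. They introduced the class $\mathcal M^3$ of merit-based monotone mechanisms, in which better content earns more and the total payout is nondecreasing in content relevance. Their Theorem 1 gives a cost-free game whose unique equilibrium under every $M\in\mathcal M^3$ attains at most $K/(K+1)+O(1/n)$ of the optimal welfare. Their Theorem 2 shows that a non-monotone *backward rewarding mechanism* always has an optimal equilibrium.

This leaves open whether monotonicity is a serious obstacle. At $K=100$ the proven loss is below one percent, and at no $K$ does it exceed one half. We show that the worst-case loss is much larger.

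1. **Without costs**, the ratio $K/(K+1)$ can be replaced by $L/(L+1)$, where $L=\min\{K,\lceil 2\ln K+3/2\rceil\}$. For flat attention it can be replaced by a number below $3/4$ (Theorem 1). Both bounds are asymptotically sharp over all cost-free games (Theorem 4).
2. **In cost-free topic games**, which include the instance of Yao et al., we find the exact limit of $\mathcal M^3$ for every top-$K$ profile (Theorem 3).
3. **With costs and free exit**, the fraction retained at pure equilibria can be $O(1/\log n)$ for every fixed profile (Theorem 2). The optimal best-equilibrium guarantee of a single monotone mechanism is $\Theta(1/\log n)$, $\Theta(1/(n\log n))$ or $0$, depending on the profile (Theorem 5).

As in the original result, the hard games of Theorems 1–3 are fixed before the mechanism is chosen. Knowing the game therefore does not help the platform.

## 2. Related Work

The closest work is Yao et al. (2023b). We use their model, their axioms, their backward rewarding mechanisms and their representation of these mechanisms as congestion games. Our cost-free instances generalize their Trend v.s. Niche (TvN) game. Our capped mechanisms extend the Shapley mediator of Ben-Porat and Tennenholtz (2018). Yao et al. (2023a) bound the loss of engagement rewards by $O(1/\log K)$ under a random-utility welfare, which is a different objective from ours. Ohayon et al. (2026) design rewards for creators whose efforts have positive spillovers.

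Our problem is also one of utility design in resource allocation games. Kleinberg and Oren (2011) and Marden and Roughgarden (2014) analyze equal sharing when each player selects one resource. Ramaswamy et al. (2017) compute the price of stability of every nonincreasing sharing rule in single-selection coverage games, which correspond to $K=1$. For cost-free games with resource welfare $\min\{k,K\}$, Chandan et al. (2021) show that the best worst-equilibrium guarantee of a sharing rule is $1-K^Ke^{-K}/K!$, extending Gairing (2009). That guarantee tends to $1$. We show that monotonicity holds even the best equilibrium below $3/4$.

Our positive results use two standard methods. One is smoothness, checked resource by resource (Vetta, 2002; Roughgarden, 2015; Chandan et al., 2021). The other compares welfare with a harmonic potential (Anshelevich et al., 2008). That free entry can dissipate surplus is also classical (Mankiw and Whinston, 1986).

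## 3. A Model for Content Creator Competition

We work in the model of Yao et al. (2023b), with finite action sets.

1. **Creators and users.** Creator $i\in[n]$ chooses $s_i\in\mathcal S_i$ at cost $c_i(s_i)\ge0$. Her score for a user $x\sim\mathcal F$ is $\sigma_i=\sigma(s_i;x)\in[0,1]$. We let $\mathcal F$ be any finite measure, since dividing it and all costs by its total mass changes no equilibrium or welfare ratio.

2. **Rewards.** A mechanism pays $M(\sigma_i;\sigma_{-i})\ge0$, which does not depend on creators' identities. Utilities are $u_i(s)=\int M(\sigma_i;\sigma_{-i})\,d\mathcal F-c_i(s_i)$.

3. **Welfare.** A *top-$K$ profile* is a sequence $1=r_1\ge r_2\ge\cdots\ge0$ with $r_k=0$ for $k>K$. Taking $r_1=1$ only fixes the unit. With $\sigma_{(k)}$ the $k$-th largest score,
$$W(s)=\int\sum_k r_k\sigma_{(k)}\,d\mathcal F-\sum_i c_i(s_i),\qquad \mathrm{OPT}=\max_sW(s).$$

Write $R_k=r_1+\dots+r_k$, $R_0=0$ and $R=R_K$. A profile is *flat* if $r_1=\dots=r_K=1$, and *graded* if some weight lies strictly between $0$ and $1$. Every profile is graded, or flat for a suitable $K$. Constants in asymptotic statements about $n$ may depend on $r$.

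A game is *cost-free* if all costs vanish. It has *free exit* if each creator has an action with zero cost and zero scores. It is *binary* if users form finitely many groups and each action scores $1$ on the groups it *covers* and $0$ on the others. Such scores are inner products of $0/1$ vectors with basis vectors. The *load* of a group is the number of creators covering it.

We abbreviate pure Nash equilibrium as PNE. A coarse correlated equilibrium (CCE) is a distribution over action profiles against which no creator gains in expectation by switching to a fixed action. Every pure or mixed Nash equilibrium is a CCE.

**Definition 1** (Yao et al., 2023b). A mechanism is in $\mathcal M^3$ if it satisfies:

- *Normality:* $M(0;\sigma_{-i})=0$ and $M(1;0,\dots,0)>0$.
- *Fairness:* within a score profile, a higher score earns at least as much as a lower one.
- *Negative externality:* $M(\sigma_i;\sigma_{-i})$ is nonincreasing in $\sigma_{-i}$.
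- *Monotonicity:* $\sum_iM(\sigma_i;\sigma_{-i})$ is nondecreasing in every score.

For $f_1\ge f_2\ge\dots\ge0$, the backward rewarding mechanism with constant coefficients can be written as
$$M[f](\sigma_i;\sigma_{-i})=\int_0^{\sigma_i}f_{k(t)}\,dt,\qquad k(t)=\#\{j:\sigma_j\ge t\}.\tag{1}$$
Call $f$ *admissible* if, in addition, $f_1>0$ and $kf_k$ is nondecreasing.

**Lemma 1.** *If $f$ is admissible, then $M[f]\in\mathcal M^3$. Conversely, on binary games every $M\in\mathcal M^3$ agrees with $M[f]$ for some admissible $f$, and a PNE exists.*

Appendix A.1 contains the proof.

## 4. Stronger Limits of Merit-based Monotone Mechanisms

### 4.1 Games without Production Costs

In the TvN equilibrium the niches are empty. We obtain larger losses from niches that are served, but by too few creators. Define
$$\bar\rho(r)=\min_{0\le j<l\le K}\frac{(l-j)R+(j+1)R_j}{(l-j)R+(j+1)R_l}.\tag{2}$$
Here $j$ is the equilibrium load of a niche and $l$ is its load in a better allocation. The TvN game corresponds to $j=0$.

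**Theorem 1.** *For every top-$K$ profile $r$ and all large $n$, there is a cost-free binary game with $n$ creators such that, under every $M\in\mathcal M^3$:*

1. *every creator has a strictly dominant action, so there is a unique Nash equilibrium $s^*$;*
2. *$W(s^*)/\mathrm{OPT}\le\bar\rho(r)+O(1/n)$.*

*Moreover, with $L=\min\{K,\lceil2\ln K+3/2\rceil\}$,*
$$\bar\rho(r)\le\frac L{L+1}<1-\frac1{2\ln K+4},\tag{3}$$
*and for the flat profile*
$$\bar\rho(r)=1-\frac{\lfloor(K+1)^2/4\rfloor}{K(K+1)}<\frac34.\tag{4}$$

The proof appears in Appendix A.2. Some creators in this game are committed to one niche. Theorem 3 shows that the same limits hold for every PNE of suitable games in which all creators share one action set.

Bound (3) is strictly below $K/(K+1)$ for $K\ge7$, and (4) is strictly below it for $K\ge3$.

| Bound on the retained fraction | $K=3$ | $K=5$ | $K=10$ | $K=100$ |
|---|---|---|---|---|
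| Yao et al. (2023b) | 0.750 | 0.833 | 0.909 | 0.990 |
| Every profile, (3) | 0.750 | 0.833 | 0.875 | 0.917 |
| Flat profile, (4) | 0.667 | 0.700 | 0.727 | 0.748 |

### 4.2 Games with Production Costs

Adding a constant to all costs can make any welfare ratio below one arbitrarily small. Free exit rules out this artifact, because no creator accepts a negative utility. Even so, monotone rewards can lose almost all welfare.

**Theorem 2.** *For every top-$K$ profile $r$ there is a constant $C(r)$ with the following property. For all large $n$, there is a binary game with free exit, $n$ creators and $\mathrm{OPT}>0$ in which every PNE $s^*$ under every $M\in\mathcal M^3$ satisfies*
$$W(s^*)\le\frac{C(r)}{\ln n}\,\mathrm{OPT}.$$

In the same game, the non-monotone mechanism $M[r]$ has an optimal PNE (Yao et al., 2023b, Theorem 2).

Appendix A.3 gives the construction. Monotonicity offers the $k$-th creator who joins a trend at least $f_1/k$. She therefore joins even if doing so costs her about $1/k$ through overlap with specialists, who suffer a comparable loss and retreat to less valuable content. These losses add up to order $\log n$, while the trend is worth at most $R$. The result is asymptotic: the constant is large and the group sizes are very unequal.

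## 5. Welfare Maximization within the Monotone Class

We now construct monotone mechanisms that match these limits.

### 5.1 The Exact Limit in Topic Games

**Definition 2.** A *topic game* is a cost-free binary game in which each creator covers exactly one group and may choose any group. The number of creators, the number of groups and the group masses are arbitrary.

Define
$$\rho(r)=\inf\frac{(l-j)\,aR_a+(a-b)(j+1)R_j}{(l-j)\,aR_b+(a-b)(j+1)R_l},\tag{5}$$
where the infimum is over integers with $0\le b<a$, $0\le j<l$ and $j<a$. Set
$$\psi_h=\sup_{l\ge h}\frac{R_l-R_{h-1}/\rho(r)}{l-h+1},\qquad f^*_k=\max_{1\le h\le K}\psi_h\min\{1,h/k\}.$$

**Theorem 3.** *For every top-$K$ profile $r$:*

1. *$M[f^*]\in\mathcal M^3$, and under it every PNE of every topic game has welfare at least $\rho(r)\,\mathrm{OPT}$.*
2. *For every $\varepsilon>0$ there is a topic game in which every PNE under every $M\in\mathcal M^3$ has welfare at most $(\rho(r)+\varepsilon)\,\mathrm{OPT}$.*
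3. *$1/2\le\rho(r)\le\bar\rho(r)$, and $\rho(r)$ equals the value in (4) for the flat profile.*

Thus, in the worst case over topic games, neither tuning the mechanism to the game nor selecting its best PNE improves on $M[f^*]$. See Appendix A.4.

### 5.2 Guarantees for General Games

For an integer $p\ge1$, let $M^{(p)}=M[f]$ with $f_k=\min\{1,p/k\}$. This *capped mechanism* is in $\mathcal M^3$ by Lemma 1. The case $p=1$ is the Shapley mediator. The next two theorems allow arbitrary scores in $[0,1]$ and arbitrary finite action sets.

**Theorem 4.** *The following guarantees hold for the expected welfare of every CCE of every cost-free game.*

1. *For the flat top-$K$ profile and $p=\lceil K/3\rceil$, the mechanism $M^{(p)}$ attains at least a $\frac{Kp}{(K+p)(p+1)}=\frac34-O(1/K)$ fraction of $\mathrm{OPT}$.*
2. *For every large $K$ there is a top-$K$ profile for which $M^{(p)}$, with $p=\lceil\ln^2K\rceil$, attains at least a $1-\frac{1+o(1)}{2\ln K}$ fraction of $\mathrm{OPT}$.*

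Hence no cost-free construction can improve the constant $3/4$ in (4), or the factor $2$ in (3) as a bound valid for all profiles. The proof is given in Appendix A.5.

For games with costs, let $\gamma_n(r)$ be the supremum of all $\gamma\ge0$ for which some $M\in\mathcal M^3$ has, in every $n$-creator game with free exit, a PNE of welfare at least $\gamma\,\mathrm{OPT}$. Here the mechanism is chosen before the game.

**Theorem 5.** *For a fixed top-$K$ profile and $n\to\infty$,*
$$\gamma_n(r)=\begin{cases}\Theta(1/\log n)&\text{if $r$ is graded},\\ \Theta(1/(n\log n))&\text{if $r$ is flat and }K\ge2,\\ 0&\text{if }K=1.\end{cases}$$
*Capped mechanisms attain the first two rates.*

In particular, the rate in Theorem 2 is tight for every graded profile. Appendix A.6 proves the theorem.

## 6. Conclusion

Longer recommendation lists do little to remove the worst-case cost of monotone rewards. Without production costs, the loss decays at best like $1/(2\ln K)$, and it stays above one quarter under flat attention. With costs and free exit, the retained fraction can vanish as the number of creators grows.

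Two questions remain. One is the exact limit over all cost-free games for a fixed profile; we have determined it for topic games. The other is which restrictions on costs restore a constant guarantee.

## References

- E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing*, 2008.
- O. Ben-Porat and M. Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*, 2018.
- R. Chandan, D. Paccagnan and J. R. Marden. Tractable mechanisms for computing near-optimal utility functions. arXiv:2102.04542, 2021.
- M. Gairing. Covering games: Approximation through non-cooperation. *WINE*, 2009.
- J. Kleinberg and S. Oren. Mechanisms for (mis)allocating scientific credit. *STOC*, 2011.
- N. G. Mankiw and M. D. Whinston. Free entry and social inefficiency. *RAND Journal of Economics*, 1986.
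- J. R. Marden and T. Roughgarden. Generalized efficiency bounds in distributed resource allocation. *IEEE Transactions on Automatic Control*, 2014.
- S. Ohayon, B. Taitler and O. Ben-Porat. Content creation with spillovers: An incentive design approach. arXiv:2603.14372, 2026.
- V. Ramaswamy, D. Paccagnan and J. R. Marden. Multiagent maximum coverage problems: The trade-off between anarchy and stability. arXiv:1710.01409, 2017.
- R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.
- T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.
- A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.
- F. Yao, C. Li, D. Nekipelov, H. Wang and H. Xu. How bad is top-$K$ recommendation under competing content creators? *ICML*, 2023a.
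- F. Yao, C. Li, K. A. Sankararaman, Y. Liao, Y. Zhu, Q. Wang, H. Wang and H. Xu. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? *NeurIPS*, 2023b. arXiv:2306.07893.

## Appendix A. Supplementary Material

### A.1 Proof of Lemma 1

Let $f$ be admissible. Normality and fairness follow directly from (1). Raising another creator's score weakly raises $k(t)$ and so weakly lowers the integrand. The total reward is $\int_0^1k(t)f_{k(t)}\,dt$, with $0f_0=0$. It is monotone because $kf_k$ is nondecreasing.

Conversely, given $M\in\mathcal M^3$, let $f_k$ be the reward for a score of $1$ when $k$ scores equal $1$ and the rest equal $0$. Normality gives $f_1>0$ and zero reward for a zero score. Negative externality gives $f_k\ge f_{k+1}$, and monotonicity gives $kf_k\le(k+1)f_{k+1}$.

For existence, and for later use, we recall the congestion representation of an arbitrary game under $M[f]$. An action $s_i$ covers the element $e=(x,t)$, $t\in(0,1]$, if $\sigma(s_i;x)\ge t$. Let $k_e(s)$ be the load of $e$, and let $de=d\mathcal F\,dt$. Then
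$$W(s)=\int R_{k_e(s)}\,de-\sum_ic_i(s_i),\qquad u_i(s)=\int_{e\text{ covered by }s_i}f_{k_e(s)}\,de-c_i(s_i).\tag{6}$$
With $\Phi_k=f_1+\dots+f_k$, Rosenthal's (1973) potential is
$$P(s)=\int\Phi_{k_e(s)}\,de-\sum_ic_i(s_i).$$
The difference $P(s)-u_i(s)$ does not depend on $s_i$, so every maximizer of $P$ is a PNE. ∎

### A.2 Proof of Theorem 1

**The game.** Let $(j,l)$ attain the minimum in (2). Put $B=\lfloor n/l\rfloor$ and $X=n-Bj$, so that $B(l-j)\le X<B(l-j)+l$. Take $n$ large enough that $B\ge K$.

There are $B$ niches of mass $j+1$ and one trend of mass $X+1$. Each niche has $j$ committed creators, whose only action covers that niche. Each of the other $X$ creators may cover any one group.

Fix $M\in\mathcal M^3$ and take $f$ from Lemma 1. An uncommitted creator earns at most $(j+1)f_{j+1}$ in a niche. Since $X\ge K\ge j+1$, on the trend she earns at least
$$(X+1)f_X>Xf_X\ge(j+1)f_{j+1}.$$
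The trend is therefore strictly dominant, and $W(s^*)=(X+1)R+B(j+1)R_j$.

Raising $B-K$ niches to load $l$ leaves at least $K$ creators on the trend. Hence $\mathrm{OPT}\ge(X+1)R+(B-K)(j+1)R_l$. Dividing both expressions by $B$ proves claim 2.

**Proof of (4).** For the flat profile, the fraction in (2) equals
$$1-\Big(\frac K{j+1}+\frac l{l-j}\Big)^{-1}.$$
It is smallest at $l=K$, where it equals $1-\frac{(j+1)(K-j)}{K(K+1)}$. Finally,
$$\max_j\,(j+1)(K-j)=\lfloor(K+1)^2/4\rfloor\ge K(K+2)/4>K(K+1)/4.$$

**Proof of (3).** The second inequality holds because $L+1<2\ln K+4$. For the first, suppose that $\bar\rho(r)>L/(L+1)$. Put $\epsilon=1/L$ and $\mu=1+\epsilon$. Let $y$ be the piecewise linear function on $[0,\infty)$ with $y(k)=R_k/R$ at the integers. Rearranging (2) gives
$$y(l)\le\mu y(j)+\epsilon\,\frac{l-j}{j+1}\tag{7}$$
for integers $0\le j<l\le K$, with strict inequality. In particular, $y(1)<\epsilon$. Since $y(1)\ge1/K$, this is a contradiction if $L=K$. So assume $L\ge2\ln K+3/2$.

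Because $y=1$ on $[K,\infty)$, (7) holds for all integers $0\le j\le l$. By linear interpolation, it holds for integer $j$ and real $l\ge j$. We claim that
$$y(v)\le\mu y(u)+\epsilon(v/u-1)\qquad\text{for all real }1\le u\le v.\tag{8}$$

Let $h=\lceil u\rceil$. If $v\ge h$, then (7) gives $y(v)\le\mu y(j)+\epsilon(v-j)/h$ for both $j=h-1$ and $j=h$. A convex combination of the two gives
$$y(v)\le\mu y(u)+\epsilon(v-u)/h.$$
This also holds for $v\in[u,h]$, since it holds at both endpoints and both sides are affine there. As $h\ge u$, (8) follows.

Now let $v_t=\mu^{t(t+1)/2}$, so that $v_0=1$ and $v_t/v_{t-1}=\mu^t$. We show by induction that
$$y(v_t)<1+\mu^t\big(\epsilon(t+1)-1\big).$$
For $t=0$ this is $y(1)<\epsilon$. The inductive step follows from (8) and the identity
$$\mu\big[1+\mu^{t-1}(\epsilon t-1)\big]+\epsilon(\mu^t-1)=1+\mu^t\big(\epsilon(t+1)-1\big).$$
At $t=L-1$ we obtain $y(v_{L-1})<1$, so $v_{L-1}<K$. However, $\ln(1+1/L)\ge2/(2L+1)$ gives
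$$\ln v_{L-1}\ge\frac{L(L-1)}{2L+1}\ge\frac{L-3/2}2\ge\ln K,$$
a contradiction. ∎

### A.3 Proof of Theorem 2

We specify costs through *margins*: an action of margin $v$ costs the total mass it covers minus $v$. Exit has margin $0$, and a creator who does not exit is *active*. If group $g$ has mass $w_g$ and load $k_g$, then
$$u_i=v_i-\sum_{g\text{ covered by }i}w_g(1-f_{k_g}),\qquad W=\sum_iv_i-\sum_gw_g(k_g-R_{k_g}).\tag{9}$$
Every term $k_g-R_{k_g}$ is nonnegative.

**Parameters.** Let $m$ satisfy $r_m=1>r_{m+1}$. Put
$$N=\Big\lfloor\frac{n-m-2}2\Big\rfloor,\qquad T=\lfloor\log_4N\rfloor,\qquad Z=\binom Nm,\qquad\theta=\frac1{6m(m+1)N}.$$
Take $n$ large enough that $N>m$, $T\ge1$ and $2^T(1-r_{m+1})\ge T$. Note that $4^T\le N\le Z$.

**Creators.** Every creator can exit. The other actions are as follows.

- Each of $N$ *entrants* has one action, of margin $1$.
- Each of $N$ *specialists* has $T$ actions, called levels. Level $t\in[T]$ has margin $\theta t$.
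- One *solo tester* has one action, of margin $-T$.
- Each of $m+1$ *joint testers* has one action, of margin $1$.

A leftover creator, if there is one, can only exit.

**Groups.**

- A *trend* of mass $1$ is covered by every active entrant.
- For each specialist $i$, level $t$ and set $A$ of $m$ entrants, there is an *overlap group* of mass $b_t=\theta2^{T+t}/Z$. It is covered by the active members of $A$, and by $i$ when she plays level $t$. Let $D$ be the total mass of these groups, and put $\eta=\theta/(4+4D)$.
- Each set of $m$ specialists has a *shared group* of mass $T/\eta$, covered by its active members. Let $D'$ be the total mass of the overlap and shared groups, and put $\eta'=\theta/(4+4D')\le\eta$.
- The solo tester's action covers a separate group of mass $T/\eta'$.
- The joint testers' actions all cover one further group, of mass $2^T$.

Every margin is at most the mass covered, so costs are nonnegative. The game does not depend on the mechanism.

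If all specialists play level $T$ and everyone else exits, no load exceeds $m$. Hence
$$\mathrm{OPT}\ge N\theta T=\frac T{6m(m+1)}.$$
It therefore suffices to show that every PNE has $W\le R+m+2$.

Fix $M\in\mathcal M^3$, its sequence $f$, and a PNE. Put $d=1-f_{m+1}\le1$. Let $V\le N\theta T\le T$ be the specialists' total margin. In (9), the entrants' margins and the trend together contribute at most $R$. So
$$W\le R+m+1+V.\tag{10}$$

**Case 1: $f_1>1+\eta'$.** The solo tester's action yields $-T+(T/\eta')(f_1-1)>0$, so she is active. Her margin lowers (10) by $T\ge V$.

**Case 2: $d<2^{-T}$.** Each joint tester's action yields at least $1-2^Td>0$, so all of them are active. Their group lowers (10) by $2^T(1-r_{m+1})\ge T\ge V$.

**Case 3: $f_1\le1+\eta'$ and $f_m<1-\eta$.** If some $m$ specialists were active, their shared group would have load $m$. Each of them would then have utility at most $\theta T+\eta'D'-T<0$. So fewer than $m$ are active, and $V\le m\theta T\le1$.

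**Case 4: none of the above.** Now $1-\eta\le f_k\le1+\eta'$ for $k\le m$, and $d\ge2^{-T}$. Let $y$ be the number of active entrants and put $z=\binom ym$. With the others' actions fixed, a specialist's utility at level $t$ is
$$\theta t-db_tz+\xi_t+\zeta.\tag{11}$$
Here $\xi_t$ comes from overlap groups of load at most $m$, so $|\xi_t|\le\eta D<\theta/4$. The term $\zeta$ comes from shared groups, does not depend on $t$, and satisfies $\zeta\le\eta'D'<\theta/4$.

Consider an active specialist at level $t$. If $t\ge2$, comparison with level $t-1$ gives $db_tz/2\le3\theta/2$. If $t=1$, comparison with exit gives $db_tz\le3\theta/2$. In both cases $db_tz\le3\theta$. It follows that
$$db_t\binom y{m-1}\le\frac{3\theta m(m+1)}{y+1}.\tag{12}$$
Indeed, for $y\ge m$ we have $\binom y{m-1}=\frac{zm}{y-m+1}\le\frac{zm(m+1)}{y+1}$. For $y=m-1$ we use $db_t\le\theta4^T/Z\le\theta$. For smaller $y$ the left side is zero.

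Suppose that $y<N$ and one more entrant becomes active. For each active specialist, she brings exactly $\binom y{m-1}$ overlap groups to load $m+1$. By (12) and the choice of $\theta$, these groups reduce her utility by at most $1/(2(y+1))$ in total. Her other overlap groups reduce it by at most $\eta D<\theta/4<1/(4(y+1))$. Her margin and the trend together give
$$f_{y+1}\ge\frac{f_1}{y+1}\ge\frac3{4(y+1)},$$
where the first inequality is monotonicity. Entry is thus strictly profitable, a contradiction.

Hence $y=N$ and $z=Z$, so $db_tz\ge\theta2^t$. At every level, (11) is at most $\theta(t-2^t+1/2)<0$. All specialists exit, and $V=0$. ∎

### A.4 Proof of Theorem 3

For $\mu>0$, the fraction in (5) is at least $1/\mu$ if and only if
$$(j+1)\,\frac{R_l-\mu R_j}{l-j}\le a\,\frac{\mu R_a-R_b}{a-b}.\tag{13}$$

**Claim 3.** For $\mu=2$, the left side of (13) is at most $(j+1)r_{j+1}\le R_{j+1}\le R_a$, and the right side is at least $R_a$. Thus $\rho\ge1/2$. Taking $b=K$ and $a\to\infty$ in (5) gives $\rho\le\bar\rho<1$.

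Now let $r$ be flat and $\mu=1/\bar\rho$. The left side of (13) is at most $j+1\le a$. It is also at most $(\mu-1)K$. For $l\le K$ this is (2). For $l>K$, a positive left side forces $j<K$ and only grows when $l$ is replaced by $K$.

The right side is at least $a$ if $a\le K$, and at least $(\mu-1)K$ if $a\ge K$. So (13) always holds, and $\rho=\bar\rho$.

**Claim 1.** Put $\mu=1/\rho$. Then $0\le\psi_h\le r_h$ for all $h$, and $\psi_1=1$. Each sequence $k\mapsto\min\{1,h/k\}$ is admissible, so $f^*$ is admissible. We claim that, for all integers $a,b\ge0$,
$$\mu R_a\ge\begin{cases}R_b-(b-a)f^*_{a+1}&\text{if }b\ge a,\\ R_b+(a-b)f^*_a&\text{if }b<a.\end{cases}\tag{14}$$
The first line follows from $f^*_{a+1}\ge\psi_{a+1}$ and $\mu\ge1$.

For the second line, we bound each term in the maximum defining $f^*_a$ by $(\mu R_a-R_b)/(a-b)$. If $h\ge a$, the term is $\psi_h\le r_a\le(R_a-R_b)/(a-b)$. If $h<a$, the term is $h\psi_h/a$. The bound then follows from (13) with $j=h-1$, on taking the supremum over $l$.

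Consider a PNE with loads $a_g$ and an optimum with loads $b_g$, where group $g$ has mass $w_g$. Let $\lambda$ be the smallest utility of a creator in the PNE. Every occupied group satisfies $w_gf^*_{a_g}\ge\lambda$. Every group satisfies $w_gf^*_{a_g+1}\le\lambda$: for that creator's own group because $f^*$ is nonincreasing, and for the others because she does not gain by moving. So (14) gives
$$\mu w_gR_{a_g}\ge w_gR_{b_g}+\lambda(a_g-b_g).$$
Summing over $g$ and using $\sum_ga_g=\sum_gb_g=n$ proves the claim.

**Claim 2.** Choose $(a,b,j,l)$ whose fraction in (5) is below both $1$ and $\rho+\varepsilon$. Since it is below $1$,
$$ar_a\le a\,\frac{R_a-R_b}{a-b}<(j+1)\frac{R_l-R_j}{l-j}\le(j+1)r_{j+1}.$$
Pick $\eta>0$ with $(a+\eta)r_a\le(j+1)r_{j+1}$. Create $A=l-j$ trends of mass $a+\eta$ and $B=a-b$ niches of mass $j+1$. Let $n=Aa+Bj=Ab+Bl$. Then
$$\mathrm{OPT}\ge A(a+\eta)R_b+B(j+1)R_l.$$

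Fix $M\in\mathcal M^3$ and a PNE. If the niches held more than $Bj$ creators, some niche would have load at least $j+1$ and some trend would have load at most $a-1$. Moving from the former to the latter would be profitable, because
$$(j+1)f_{j+1}\le af_a<(a+\eta)f_a.$$
So the niches hold $Bj-h$ creators and the trends hold $Aa+h$, for some $h\ge0$.

Concavity gives $R_k\le R_a+r_a(k-a)$ and $R_k\le R_j+r_{j+1}(k-j)$ for all $k$. Therefore
$$W\le A(a+\eta)R_a+B(j+1)R_j+h\big[(a+\eta)r_a-(j+1)r_{j+1}\big].$$
The last term is nonpositive. Taking $\eta$ small enough, independently of $M$, proves the claim. ∎

### A.5 Proof of Theorem 4

Both parts rest on the following lemma.

**Lemma 2.** *Let $G:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $G(v)=v$ on $[0,1]$. Suppose that $0<\alpha\le1$ and*
$$\alpha\big(G(v)+1-v/u\big)\le G(u)\qquad\text{for all }u\ge1,\ v\ge0.\tag{15}$$
*If $R_k=pG(k/p)$ for all $k$, then under $M^{(p)}$ every CCE of every cost-free game has expected welfare at least $\beta\,\mathrm{OPT}$, where $\beta=\alpha p/(p+1)$.*

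*Proof.* We first show that, for all integers $j,l\ge0$,
$$\beta\,(R_l+jf_j-lf_{j+1})\le R_j.\tag{16}$$
If $j<p$, the bracket equals $R_l+j-l\le j=R_j$. If $j\ge p$, it equals $p(G(v)+1-v/u)$ with $v=l/p$ and $u=(j+1)/p$. By (15) this is at most $R_{j+1}/\alpha$. Concavity gives $R_{j+1}\le\frac{j+1}jR_j\le\frac{p+1}pR_j$, which proves (16).

Let $o$ be an optimal profile and $s$ any profile. A unilateral deviation raises each load by at most one. So (6) gives
$$\sum_iu_i(o_i,s_{-i})\ge\int k_e(o)f_{k_e(s)+1}\,de,\qquad\sum_iu_i(s)=\int k_e(s)f_{k_e(s)}\,de.$$
Integrating (16) with $j=k_e(s)$ and $l=k_e(o)$ yields
$$W(s)/\beta\ge W(o)+\sum_i\big[u_i(s)-u_i(o_i,s_{-i})\big].$$
The sum has nonnegative expectation in a CCE. ∎

**Part 1.** Let $\kappa=K/p\in[1,3]$, $G(v)=\min\{v,\kappa\}$ and $\alpha=\kappa/(\kappa+1)$. For $u\ge1$, the left side of (15) is largest at $v=\kappa$, where it equals $\alpha(\kappa+1-\kappa/u)\le\kappa$. By the AM–GM inequality, this value is also at most
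$$\alpha\,\frac{u(\kappa+1)^2}{4\kappa}=\frac{u(\kappa+1)}4\le u.$$
So (15) holds, and Lemma 2 gives the stated fraction.

**Part 2.** Put $\delta=1/(2\ln(K/p))$, which lies in $(0,1)$ for large $K$. For $w\in[0,1]$ define
$$\varphi(w)=\int_0^wte^t\,dt=(w-1)e^w+1,\qquad A_w(v)=\frac{\varphi(w)}\delta+v\,e^{-w^2/(2\delta)}.$$
Let
$$G(v)=\min\Big\{\frac1\delta,\ \min_{0\le w\le1}A_w(v)\Big\}.$$
This function is concave and nondecreasing, with $0\le G(v)\le A_0(v)=v$.

Each $u\in[1,K/p]$ can be written as $u=e^{\tau^2/(2\delta)}$ with $\tau\in[0,1]$. We claim that
$$G(u)\ge1+(1-\delta)\varphi(\tau)/\delta.\tag{17}$$
The right side is at most $1/\delta$, since $\varphi(\tau)\le\varphi(1)=1$. For any $w\in[0,1]$, put $q=(\tau^2-w^2)/(2\delta)$. In either order of $w$ and $\tau$,
$$\varphi(\tau)-\varphi(w)=\int_w^\tau te^t\,dt\le e^\tau\,\frac{\tau^2-w^2}2.$$
Since $e^q-e^\tau q$ is minimized at $q=\tau$,
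$$A_w(u)\ge\frac{\varphi(\tau)}\delta-e^\tau q+e^q\ge\frac{\varphi(\tau)}\delta+e^\tau(1-\tau)=\frac{\varphi(\tau)}\delta+1-\varphi(\tau).$$
This proves (17).

At $\tau=0$, (17) gives $G(1)\ge1$, so concavity forces $G(v)=v$ on $[0,1]$. At $\tau=1$, it gives $G=1/\delta$ on $[K/p,\infty)$. Hence $R_k=pG(k/p)$ defines a top-$K$ profile.

It remains to check (15) with $\alpha=1-\delta$. For $u\le K/p$ we have $G(v)\le A_\tau(v)=\varphi(\tau)/\delta+v/u$, so (15) follows from (17). For $u>K/p$, its left side is at most $(1-\delta)(1/\delta+1)\le1/\delta=G(u)$.

Lemma 2 now gives the fraction
$$(1-\delta)\frac p{p+1}\ge1-\delta-\frac1p=1-\frac{1+o(1)}{2\ln K}.\qquad∎$$

### A.6 Proof of Theorem 5

**Lower bounds.** If $r$ is graded, let $p$ be the number of weights equal to $1$. If $r$ is flat with $K\ge2$, let $p=1$. In both cases $r_p=1$ and $r_{p+1}>0$.

Under $M^{(p)}$, let $s$ maximize the potential $P$. It is a PNE, so free exit gives $U=\sum_iu_i(s)\ge0$. Writing $k=k_e(s)$,
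$$W(s)=U+\int(R_k-kf_k)\,de,\qquad P(s)=U+\int(\Phi_k-kf_k)\,de.$$
Both integrands vanish for $k\le p$. For $k>p$, the first is at least $r_{p+1}$ and the second is at most $pH_n$, where $H_n=\sum_{i\le n}1/i$. Thus
$$W(s)\ge\frac{r_{p+1}}{pH_n}P(s).\tag{18}$$

Let $o$ be optimal. If only creator $i$ is active and she plays $o_i$, potential and welfare coincide. Since $R_l\le l$, these $n$ values sum to at least $W(o)$. Hence $P(s)\ge\mathrm{OPT}/n$, and (18) gives the bound for flat profiles.

For graded $r$, put $q=(1-r_{p+1})/K>0$. Let each creator independently play $o_i$ with probability $q$ and exit otherwise. An element of load $l$ in $o$ contributes to the expected potential at least
$$\mathbb E\min\{\mathrm{Bin}(l,q),p\}=q\sum_{k=1}^l\Pr[\mathrm{Bin}(k-1,q)<p]\ge qR_l.$$
The last step holds because the probability equals $1$ for $k\le p$, and is at least $1-Kq=r_{p+1}\ge r_k$ for $p<k\le K$. The expected cost is $q$ times the cost of $o$. So $P(s)\ge q\,\mathrm{OPT}$, and (18) gives the bound for graded profiles.

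**Upper bounds.** Theorem 2 covers graded profiles. Let $r$ be flat with $K\ge1$, let $n>K$, and fix $M\in\mathcal M^3$ with sequence $f$. In each of the following three cases, $M$ has no positive guarantee. Creators not mentioned can only exit.

- **$f_1<1$.** One creator can cover a unit-mass group at a cost in $(f_1,1)$. She exits, so $W=0<\mathrm{OPT}$.
- **$f_1>1$.** One creator can cover a unit-mass group at a cost $c\in(1,f_1)$. Another can cover a separate group of mass $c-1$ for free. Both are active, so $W=0<\mathrm{OPT}$.
- **$nf_n\ge K$.** Each creator can cover the same unit-mass group at cost $(K-\varepsilon)/n$. Doing so is strictly dominant. Thus $W=\varepsilon$ is arbitrarily small, while $\mathrm{OPT}\ge1-K/n$.

For $K=1$ these cases are exhaustive, because $nf_n\ge f_1$. So $\gamma_n(r)=0$.

Otherwise, $f_1=\dots=f_m=1>f_{m+1}$ for some $m$, and $m=mf_m\le nf_n<K$. Put $d=1-f_{m+1}\in(0,1]$. Use the construction of Appendix A.3 with this $m$, with no testers, and with
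$$N=\lfloor n/2\rfloor,\qquad\theta=\frac1{6m^2(m+1)},\qquad b_t=\frac{\theta2^t}{dZ}.$$
As before, $T=\lfloor\log_4N\rfloor$ and $Z=\binom Nm$. Replace the shared groups by one group of mass $T/d$ for each set of $m+1$ specialists, covered by its active members. For large $n$, costs are again nonnegative.

Since $m+1\le K$, placing all specialists at level $T$ and having everyone else exit gives $\mathrm{OPT}\ge N\theta T=\Omega(n\log n)$.

In a PNE at most $m$ specialists are active, since otherwise each active one would have utility at most $\theta T-T<0$. For an active specialist, (11) therefore holds with $\xi_t=\zeta=0$. Also $db_t\le\theta$, so (12) follows as before.

If $y<N$ entrants were active, another would gain by entering at least
$$f_{y+1}-m\cdot\frac{3\theta m(m+1)}{y+1}\ge\frac1{2(y+1)}>0.$$
Hence $y=N$. An active specialist would then have utility $\theta(t-2^t)<0$, so none is active. By (9), $W\le K$. Thus $\gamma_n(r)=O(1/(n\log n))$. ∎
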